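# THE COST OF NEVER IDLING: AN INFINITE-ORDER PHASE TRANSITION IN A CLASS OF REINITIALISING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

In Villar's surveillance model, $M$ sensors search for $N$ targets that freeze while they are sensed. A rested target becomes exposed with probability $\phi$, and an exposed target is missed with probability $\alpha$. With free sensing and no discounting, an optimal rule finds every target, but the Myopic rule does not. We determine how many it loses. For identical targets and $N\ge 2M$, the expected number never found is $M-O(1)$ if $\phi\le(1-\alpha)/4$. If $\phi=(1-\alpha)/4+\varepsilon$ with $\varepsilon>0$, it is $M-\Theta(1+Me^{-\kappa/\sqrt\varepsilon})$. Here $\kappa$ is explicit, and all constants depend only on $\alpha$. The loss therefore has a phase transition of infinite order, with a critical window of order $(\log M)^{-2}$. For $N\ge2M$, the lower bound on the loss holds for every rule that never idles a sensor while an unfound target is unobserved, even with heterogeneous targets whose parameters are at most $\phi$ and $\alpha$. For identical targets we also obtain the large-system limit of the Myopic loss, and show by example that it need not be monotone in the number of sensors.

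## 1. INTRODUCTION

When sensing is free, it seems reasonable to keep every sensor busy. Myopic rules do so, and in several partially observed models they are optimal [1,7]. The situation changes when targets react to being observed. A target that stays hidden for as long as it is watched can occupy a sensor forever.

Villar [9] formulated such a problem as a multi-armed restless bandit in the sense of Whittle [11]; see [8] for a review of this framework. Its arms deteriorate while active and are reinitialised by one passive period. She showed that the Whittle index rule is optimal under the expected total criterion, and she computed the suboptimality gap of the Myopic rule for $M=N$ and $M=1$ [9, Theorems 4.2 and 4.3]. For identical targets, unit rewards and free sensing, the gap is $(1-\phi)M$ in both cases. For $1<M<N$ she gave an informal argument and simulations indicating that the gap grows with $M$. We know of no later analysis of this range.

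We ask how many sensors end up permanently occupied by hidden targets, and whether a better ranking of the targets can prevent this. The two known cases are a poor guide. If $N\ge2M$ and $4\phi\le1-\alpha$, the expected number of sensors that escape is bounded, whatever the ranking.

The reason is a delay. A rule that keeps its sensors busy rests only the surplus of unfound targets over sensors. The detections that this rest makes possible occur later, and they reduce the surplus. If the feedback is weak, the surplus and the number of exposed targets under observation die out together. If it is strong, the surplus overshoots zero and releases a positive fraction of the sensors.

Related mechanisms are known elsewhere. The threshold $1/4$ for positive solutions of $y_{t+1}=y_t-\phi y_{t-1}$ is classical in oscillation theory [6]. Singularities of the form $e^{-\kappa/\sqrt\varepsilon}$ occur in randomly grown graphs [2,4] and in killed branching random walks [5]. The idea of reading such a scale from the half-period of a slowly oscillating linear solution, with a resulting shift of order $(\log M)^{-2}$, appears in Brunet and Derrida [3]. Here we identify the mechanism in a control problem, and we obtain bounds that are uniform in the rule, the system size and the distance from the threshold.

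### 1.1. Main Contributions and Paper Structure

Section 2 describes the model and derives a two-dimensional recursion satisfied by every non-idling rule. Section 3 bounds the expected number of released sensors under all such rules, for $N\ge2M$ heterogeneous targets. Section 4 shows that, for identical targets at or above the threshold, the Myopic rule attains this bound up to a factor depending only on $\alpha$. It also gives the large-system limit for identical targets and applies it to an experiment of [9]. Section 5 concludes, and the Appendix proves an auxiliary lemma.

## 2. PROBLEM DESCRIPTION AND REDUCED FORMULATION

There are $N$ independent targets and $M\le N$ sensors. In each slot $t=0,1,\dots$, at most $M$ distinct targets are sensed. Each unfound target is either *exposed* or *hidden*, and this state is not observed. Target $n$ has parameters $\phi_n,\alpha_n\in(0,1)$ and behaves as follows.

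- Initially, and after every slot in which it is not sensed, it is exposed with probability $\phi_n$, independently of the past.
- If sensed while exposed, it is found with probability $1-\alpha_n$ and leaves the system. It cannot be found while hidden.
- If sensed and not found, it keeps its state.

The *belief* $p$ of a target is its conditional probability of being exposed. A passive slot resets it to $\phi_n$, and an unsuccessful observation lowers it to $\alpha_np/(1-(1-\alpha_n)p)$. A rule may use the parameters, all past observations and independent randomisation.

**DEFINITION 2.1:** A rule is *non-idling* if in every slot it senses $M$ unfound targets, or all of them if fewer remain. We write $L$ for the number of targets that are never found and $R=(M-L)^+$ for the number of *released* sensors.

We take unit rewards, no sensing cost and no discounting. A rule that senses and rests each unfound target infinitely often finds them all. Hence the optimal value is $N$, and the suboptimality gap of any rule is $\mathsf E L\ge M-\mathsf ER$. The Myopic and Belief index rules of [9] are non-idling. For identical targets both sense the unfound targets with the highest beliefs, and ties may be broken arbitrarily.

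Fix $\phi,\alpha\in(0,1)$ with $\phi_n\le\phi$ and $\alpha_n\le\alpha$ for all $n$. Put $\delta=1-\alpha$ and $q=\delta\phi$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We write $\asymp$ for equality up to such constants.

Let $\Gamma=0$ if $\phi\le\delta/4$. If $\phi=\delta/4+\varepsilon$ with $\varepsilon>0$, define

$$
\rho=\sqrt{\alpha+q},\qquad \theta=\arccos\frac{1+\alpha}{2\rho},\qquad \Gamma=\rho^{\pi/\theta}. \tag{1}
$$

Then $1-\delta/2<\rho<1$, $0<\theta<\pi/3$ and $\rho\sin\theta=\sqrt{\delta\varepsilon}$. Expansion at $\varepsilon=0$ gives

$$
\log\Gamma=-\frac{\kappa}{\sqrt\varepsilon}+O(\sqrt\varepsilon),\qquad
\kappa=\frac{\pi(1+\alpha)}{2\sqrt{1-\alpha}}\log\frac2{1+\alpha}. \tag{2}
$$

### 2.1. The Reduced Dynamics

Fix a non-idling rule. Let $\mathcal F_t$ contain the observations before slot $t$ and the decisions up to and including slot $t$. Given $\mathcal F_t$, the unfound targets are exposed independently, with probabilities equal to their beliefs. We use the following quantities.

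- **Surplus:** $y_t$ is the number of unfound targets at the start of slot $t$, minus $M$. Let $\tau=\inf\{t:y_t\le0\}$.
- **Exposure:** $e_t$ is the number of exposed targets sensed in slot $t$, and $B_t=\mathsf E[e_t\mid\mathcal F_t]$ is the total belief of the sensed targets.
- **Outcomes:** $D_t$ is the number of targets found in slot $t$, and $A_t$ is the total updated belief of those sensed and not found.

Let $\Delta_t\ge0$ be the sum of $(\alpha-\alpha_n)p$ over the sensed targets. Given $\mathcal F_t$, each of $D_t$ and $A_t$ is a sum of independent $[0,1]$-valued variables. Their means are $\delta B_t+\Delta_t$ and $\alpha B_t-\Delta_t$, respectively.

For $t<\tau$, exactly $y_t$ unfound targets rest in slot $t$. Therefore

$$
y_{t+1}=y_t-D_t,\qquad B_{t+1}=A_t+\phi y_t-S_t\quad\text{for some }S_t\ge0. \tag{3}
$$

Write $X_t=(y_t,B_t)$, $|(y,B)|=|y|+|B|$ and $P(y,B)=(y-\delta B,\ \phi y+\alpha B)$. For $t<\tau$,

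$$
X_{t+1}=PX_t-\Delta_t(1,1)-S_t(0,1)+\xi_t, \tag{4}
$$

where $\xi_t$ is the conditionally centred version of $(-D_t,A_t)$. The moment formulas for independent sums give

$$
\mathsf E[|\xi_t|^2\mid\mathcal F_t]\le2B_t,\qquad
\mathsf E[|\xi_t|^4\mid\mathcal F_t]\le C(B_t+B_t^2). \tag{5}
$$

If $\tau=\infty$, then $R=0$. Otherwise every remaining target is sensed continuously from slot $\tau$ on, and almost surely the exposed ones are exactly those that are found. Thus

$$
R=e_\tau-y_\tau,\qquad \mathsf E[R\mid\mathcal F_\tau]=|X_\tau|\qquad\text{on }\{\tau<\infty\}. \tag{6}
$$

The eigenvalues of $P$ are non-real exactly when $\phi>\delta/4$. They are then $z=\rho e^{i\theta}$ and $\bar z$, and the linear map

$$
W(y,B)=(1-\bar z)y-\delta B=\delta(y/2-B)+i\rho y\sin\theta \tag{7}
$$

satisfies $W(PX)=zW(X)$.

## 3. A BOUND FOR ALL NON-IDLING RULES

This section is devoted to the following theorem.

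**THEOREM 3.1:** *Let $N\ge2M$, and suppose that $\phi_n\le\phi$ and $\alpha_n\le\alpha$ for all $n$. Under every non-idling rule,*

$$
\mathsf ER\le C(1+M\Gamma).
$$

*In particular, if $4\phi\le1-\alpha$, every non-idling rule has suboptimality gap at least $M-C$.*

We first show that $R$ is controlled by the size of the state at any earlier time.

**LEMMA 3.2:** *For every stopping time $\sigma\le\tau$, we have $\mathsf E[R\mid\mathcal F_\sigma]\le(1+1/\delta)|X_\sigma|$ on $\{\sigma<\infty\}$.*

**PROOF:** On $\{\sigma=\tau\}$ use (6). For $t<\tau$ we have $e_{t+1}\le e_t-D_t+y_t$, so $e_t-y_t$ increases by at most $y_t$ in slot $t$. Sum these increments from the last $t\in[\sigma,\tau)$ with $e_t\le y_t$, or from $\sigma$ if there is none. On $\{\sigma<\tau\}$ this gives

$$
R\le e_\sigma+y_\sigma+\sum_{\sigma\le t<\tau}y_t\mathbf 1\{e_t>y_t\},
$$

which also holds trivially if $\tau=\infty$. Given the past and the true states, $\min(D_t,y_t)$ has mean at least $\delta y_t$ whenever $e_t>y_t$. Since $\sum_{\sigma\le t<\tau}\min(D_t,y_t)\le y_\sigma$, the displayed sum has conditional mean at most $y_\sigma/\delta$. ■

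Next we construct linear functionals that compare the state with its past over almost half a period of $P$. As $\theta\to0$, we have $\phi\to\delta/4$ and $\rho\to1-\delta/2$. We may therefore choose $\eta\in(0,1/4)$, $\theta_1>0$ and $\rho_1$, depending only on $\alpha$, such that with $\lambda=1-\delta(1/2+2\eta)$,

$$
\phi\le\tfrac13\quad\text{and}\quad \lambda<\rho\le\rho_1<\lambda^{3/4}\qquad\text{whenever }0<\theta\le\theta_1. \tag{8}
$$

For such $\theta$, define $\psi\in(0,\pi/2)$ by $\tan\psi=2\rho\sin\theta/(\delta\eta)$, and put

$$
K=\Big\lfloor\frac{\pi-\psi}{\theta}\Big\rfloor\ge1,\qquad
f_k(X)=-\frac{\operatorname{Im}\big(e^{i\psi}z^kW(X)\big)}{\delta\sin\psi}.
$$

Then $f_k(PX)=f_{k+1}(X)$ and $f_0(y,B)=B-(1+\eta)y/2$. The following properties are verified in the Appendix.

**LEMMA 3.3:** *For $0<\theta\le\theta_1$ and $0\le k\le K$:*

*(a) $|f_k(X)|\le C(k+1)\rho^k|X|$;*

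*(b) $f_k(0,1)\ge0$ and $f_k(1,1)\ge\eta\rho^k/2$;*

*(c) $|f_K(X)|\le C\Gamma|X|$;*

*(d) $f_k(y,B)\le C\Gamma y$ whenever $0\le B\le y/3$.*

**PROOF OF THEOREM 3.1:** It suffices to treat $0<\theta\le\theta_1$. Indeed, if $\theta>\theta_1$, then $\Gamma\ge c$ and $R\le M$. If $\phi\le\delta/4$, we apply the result with a larger bound $\phi'$ and let $\phi'\downarrow\delta/4$, so that $\Gamma\to0$ while $C$ stays fixed.

Restart the clock at the first slot with $y_t<2M$; if there is none, then $R=0$. Since $N\ge2M$ and at most $M$ targets are found per slot,

$$
M\le y_0<2M,\qquad B_0\le\phi M. \tag{9}
$$

Let $\sigma=\inf\{t\ge0:B_t\ge(1/2+\eta)y_t\}$. Then $1\le\sigma\le\tau$, and for $t<\sigma$ we have $y_t\ge1$ and $B_t\le y_t$. By Lemma 3.2, it is enough to bound the mean of $|X_\sigma|\mathbf 1\{\sigma<\infty\}$.

We begin with the large fluctuations. Put

$$
Q_t=|\xi_t|\,\mathbf 1\{|\xi_t|>y_t^{3/4}\},\qquad Q=\sum_{t<\sigma}Q_t.
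$$

The number of slots before $\sigma$ is not controlled, so we charge these terms to detections. For $t<\sigma$, (5) gives $\mathsf E[Q_t\mid\mathcal F_t]\le CB_ty_t^{-5/4}$. For integers $D\ge0$ and $y\ge1$,

$$
\min(D,y)\ge D-\frac{D(D-1)}{2y}.
$$

The conditional mean $\mu$ of $D_t$ lies in $[\delta B_t,y_t]$, and $\mathsf E[D_t(D_t-1)\mid\mathcal F_t]\le\mu^2$. Hence $\mathsf E[\min(D_t,y_t)\mid\mathcal F_t]\ge\delta B_t/2$. Since $\min(D_t,y_t)$ counts the integers in $(y_{t+1}^+,y_t]$,

$$
\mathsf EQ\le C\,\mathsf E\sum_{t<\sigma}\min(D_t,y_t)\,y_t^{-5/4}\le C\sum_{j\ge1}j^{-5/4}\le C. \tag{10}
$$

The rest of the argument is pathwise on $\{\sigma<\infty\}$. Set

$$
k=\min(\sigma,K),\qquad U=\sum_{j=0}^{k-1}\rho^j\Delta_{\sigma-1-j},\qquad Z=1+|X_\sigma|+U+Q.
$$

Iterating (4) and using Lemma 3.3(b), we obtain

$$
f_0(X_\sigma)+\frac\eta2U\le f_k(X_{\sigma-k})+\sum_{j=0}^{k-1}f_j(\xi_{\sigma-1-j}).
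$$

The definition of $\sigma$ gives $f_0(X_\sigma)\ge c|X_\sigma|$, for either sign of $y_\sigma$. Also $f_k(X_{\sigma-k})\le CM\Gamma$. If $k=K$, this follows from Lemma 3.3(c) and $|X_{\sigma-K}|\le4M$. If $k=\sigma$, it follows from Lemma 3.3(d) and (9). Lemma 3.3(a) now yields

$$
Z\le C(1+M\Gamma+Q)+C\sum_{j=0}^{k-1}(j+1)\rho^j\,y_{\sigma-1-j}^{3/4}. \tag{11}
$$

For $t<\sigma$, the first coordinate of (4) gives

$$
y_{t+1}\ge(\lambda+\delta\eta)y_t-y_t^{3/4}-\Delta_t-Q_t\ge\lambda y_t-C-\Delta_t-Q_t.
$$

Iterating backwards from $\sigma$ and using $\lambda<\rho$, we find that $y_{\sigma-1-j}\le C\lambda^{-j}Z$ for $j<k$. By (8), the sum in (11) is at most $CZ^{3/4}$. Since $CZ^{3/4}\le Z/2+C'$ for a constant $C'$, we conclude that $Z\le C(1+M\Gamma+Q)$. Together with (10), this proves the theorem. ■

## 4. PROPERTIES OF THE MYOPIC RULE

From now on the targets are identical, with $\phi_n=\phi$ and $\alpha_n=\alpha$, and the rule is Myopic.

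**THEOREM 4.1:** *For identical targets and $N\ge2M$, the Myopic rule satisfies $L=M-R$ almost surely, and*

$$
c(\phi+M\Gamma)\le M-\mathsf EL\le C(1+M\Gamma).
$$

**PROOF:** We use two properties of the rule, both valid for $t<\tau$. First, $S_t$ is the total belief of the targets rested in slot $t+1$. Each of these beliefs is at most the average belief of the targets sensed in that slot, so

$$
0\le S_t\le y_{t+1}^+B_{t+1}/M. \tag{12}
$$

Second, at least $\min(M,y_t)$ of the targets sensed in slot $t$ have belief $\phi$, so

$$
\mathsf E[y_{t+1}^+\mid\mathcal F_t]\le y_t-q\min(M,y_t). \tag{13}
$$

In particular $\tau<\infty$ almost surely, and $L=M-R$. The upper bound is then Theorem 3.1. By (6), $\mathsf ER\ge\mathsf EB_\tau\ge\phi\,\mathsf Ey_{\tau-1}\ge\phi$. It remains to show that $|X_\tau|\ge cM\Gamma$ with probability at least $1/2$, assuming that $\phi>\delta/4$ and that $M\Gamma$ exceeds a large constant.

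Restart the clock as in (9); now $B_0=\phi M$. By (13), $\mathsf Ey_t^+\le2M(1-\delta^2/8)^t$. Put $b=1-\delta^2/16$. Markov's inequality applied to $\sum_tb^{-t}y_t^+$ gives an event $\mathcal G$, of probability at least $3/4$, on which $y_t^+\le CMb^t$ for all $t$. By (12), on $\mathcal G$,

$$
S_t\le\min(2M,\ C_1b^tB_{t+1})\qquad(t<\tau). \tag{14}
$$

We distinguish two cases, separated by a constant $\theta_2\le\theta_1$ that is chosen in the first.

*Case 1: $\theta\le\theta_2$.* For complex $w$ let $\|w\|=|\operatorname{Re}w|+|\operatorname{Im}w|/\theta$, and put $\omega_t=1+|\sin t\theta|/\theta$. Directly from the definitions,

$$
\|W(X)\|\asymp|X|,\qquad \|e^{\pm it\theta}w\|\le3\omega_t\|w\|,\qquad \omega_t\le1+\min(t,|t-\pi/\theta|). \tag{15}
$$

Let $V_t=z^{-t}W(X_t)$, so that $B_t\le C\rho^t\omega_t\|V_t\|$. Since $\Delta_t=0$, (4) gives, for $t\le\tau$,

$$
V_t=V_0+\sum_{s<t}\delta z^{-s-1}S_s+G_t,\qquad G_t=\sum_{s<t}z^{-s-1}W(\xi_s). \tag{16}
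$$

By (14) and (15), on $\mathcal G$,

$$
\|\delta z^{-s-1}S_s\|\le C\min\big\{(s+2)2^sM,\ (s+2)^2b^s\|V_{s+1}\|\big\}. \tag{17}
$$

Choose $m$ so that the coefficients $C(s+2)^2b^s$ with $s\ge m$ sum to at most $1/2$. Use the first bound in (17) for $s<m$ and the second for $s\ge m$. This gives a constant $C_2$ such that, on $\mathcal G$ and for $t\le\tau$,

$$
\max_{s\le t}\|G_s\|\le M\quad\Longrightarrow\quad\max_{s\le t}\|V_s\|\le C_2M. \tag{18}
$$

Fix an integer $m_1>6\pi C_2/\delta$ and let $T=\lceil\pi/\theta\rceil+m_1$. Let $\nu$ be the smaller of $\tau$ and the first $t$ with $\|V_t\|>C_2M$. Apply Doob's inequality to the real and imaginary parts of the martingale $G_{t\wedge\nu}$. By (5) and (15),

$$
\mathsf E\max_{t\le T}\|G_{t\wedge\nu}\|^2
\le C\sum_{s<T}\rho^{-2s}\omega_s^2\,\mathsf E[B_s;\,s<\nu]
\le CM\sum_{s<T}\rho^{-s}\omega_s^3\le\frac{CM}{\Gamma}.
$$

The last step uses $\omega_s\le1+|s-\pi/\theta|$ and $\rho\le\rho_1<1$. Since $M\Gamma$ is large, with probability at least $3/4$ we have $\|G_{t\wedge\nu}\|\le\delta M/24$ for all $t\le T$. We work on the intersection of this event with $\mathcal G$. There (18) shows that $T\wedge\nu=T\wedge\tau$ and that $\|V_t\|\le C_2M$ up to this time.

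By (8) and (9), $\operatorname{Re}V_0\ge\delta M/6$. In (16), the terms $\delta z^{-s-1}S_s$ with $(s+1)\theta\le\pi/2$ have nonnegative real part. By (17), the remaining ones have total norm at most $\delta M/24$ if $\theta_2$ is small enough. Hence

$$
\operatorname{Re}V_t\ge\delta M/12\qquad(t\le T\wedge\tau).
$$

We also require $(m_1+1)\theta_2\le\pi/2$, so that $\sin T\theta\le-2m_1\theta/\pi$. If $\tau>T$, then $y_T>0$, and (7) would give

$$
0<\operatorname{Im}(e^{iT\theta}V_T)\le-\frac{2m_1\theta}{\pi}\cdot\frac{\delta M}{12}+C_2M\theta<0.
$$

Therefore $\tau\le T$, and $|X_\tau|\ge c\rho^\tau|V_\tau|\ge cM\Gamma$.

*Case 2: $\theta>\theta_2$.* Now $|W(X)|\asymp|X|$. By (14), there is a constant $m_2$ such that $\delta S_s\le(\theta_2/8)|W(X_{s+1})|$ on $\mathcal G$ for $m_2\le s<\tau$. Let $T=m_2+\lceil2\pi/\theta_2\rceil$, and let $a>0$ be a small constant. Since $M$ is large, (5) shows that with probability at least $3/4$ we have $|\xi_s|\le aM$ for all $s<T\wedge\tau$. We work on the intersection of this event with $\mathcal G$.

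By (12), $S_s\le2B_{s+1}$, so (3) gives $3B_{s+1}\ge\alpha B_s-aM$. If $a$ is small enough, induction gives

$$
B_s\ge(\alpha/4)^s\,\delta M/4\qquad(s\le T\wedge\tau). \tag{19}
$$

Taking $a$ smaller if necessary, we deduce that $|W(\xi_s)|\le(\theta_2/8)|W(X_{s+1})|$ for $s<T\wedge\tau$. Hence

$$
|W(X_{s+1})-zW(X_s)|\le\frac{\theta_2}{4}|W(X_{s+1})|\qquad(m_2\le s<T\wedge\tau).
$$

In each of these steps, $W(X_s)$ turns anticlockwise through an angle between $\theta_2/2$ and $\pi/2$. It lies in the open upper half-plane as long as $s<\tau$. Thus $\tau\le T$, and (19) gives $|X_\tau|\ge cM\ge cM\Gamma$. ■

Combining Theorems 3.1 and 4.1 with (2) gives the phase diagram.

**COROLLARY 4.2:** *For identical targets and $N\ge2M$, the Myopic rule has the following properties.*

*(a) If $\phi\le(1-\alpha)/4$, then $M-C\le\mathsf EL\le M$.*

*(b) If $\phi=(1-\alpha)/4+\varepsilon$ with $\varepsilon>0$, then $M-\mathsf EL\asymp1+Me^{-\kappa/\sqrt\varepsilon}$.*

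*(c) If $\varepsilon=u/(\log M)^2$ for fixed $u>0$, then as $M\to\infty$,*

$$
M-\mathsf EL\asymp M^{\max(0,\,1-\kappa/\sqrt u)}.
$$

*(d) If $\phi\ge(1-\alpha)/4$, no non-idling rule releases more than $C$ times as many sensors in expectation.*

### 4.1. The Large-System Limit

For fixed parameters, a fluid limit of the kind used in [10] gives the loss to first order. A target has *age* $k$ if it has been sensed unsuccessfully $k$ times since its last rest, or since the start. Its belief is then

$$
p_k=\frac{\alpha^k\phi}{1-\phi+\alpha^k\phi}.
$$

Start with mass $u_0(0)=x\ge1$ at age zero and none elsewhere. Sense the youngest unit of mass in each slot, so that

$$
s_k(t)=\min\Big\{u_k(t),\Big(1-\sum_{j<k}u_j(t)\Big)^+\Big\},
$$

$$
u_{k+1}(t+1)=(1-\delta p_k)s_k(t),\qquad u_0(t+1)=\sum_k\big(u_k(t)-s_k(t)\big).
$$

Let $h_t(x)=\sum_k(1-p_k)s_k(t)$ be the hidden mass under observation.

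**THEOREM 4.3:** *The limit $\ell(x)=\lim_th_t(x)$ exists for every $x\ge1$. For identical targets with fixed $\phi$ and $\alpha$ under the Myopic rule, $L/M\to\ell(x)$ in mean as $M\to\infty$ and $N/M\to x$. Moreover,*

$$
\ell(x)=(1-\phi)x\quad(1\le x\le1+q),\qquad \ell(x+q)=\ell(x)\quad(x\ge2-q).
$$

**PROOF:** We use the original clock. Let $H_t$ be the number of hidden targets sensed in slot $t$. The recursion is continuous, so induction and the law of large numbers give $H_t/M\to h_t(x)$ in mean for each $t$.

If $t\ge\tau$, then $H_t=L$. Otherwise $|H_t-L|=|R-e_t|$. Lemma 3.2 therefore gives

$$
\mathsf E|H_t-L|\le C\,\mathsf E[y_t+B_t;\,t<\tau].
$$

For $N\le(x+1)M$, (13) gives $\mathsf Ey_t^+\le N(1-q/(x+1))^t$. By (3),

$$
\mathsf E[B_{t+1};\,t+1<\tau]\le\alpha\,\mathsf E[B_t;\,t<\tau]+\mathsf Ey_t^+.
$$

Hence $\mathsf E|H_t-L|/M\to0$ as $t\to\infty$, uniformly over these $M$ and $N$. It follows that $h_t(x)$ is a Cauchy sequence and that $L/M$ converges in mean to its limit.

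If $x\le1+q$, the mass remaining after the first slot is at most one, and its hidden part is $(1-\phi)x$. Finally, let $x\ge2-q$. After one slot, the system started from $x+q$ has mass $x$, of which at least one unit has age zero. The ages of the mass that is about to rest do not affect the future, so $h_{t+1}(x+q)=h_t(x)$. ■

### 4.2. Example

Take $\phi=3/5$ and $\alpha=1/4$, as in Experiment 2 of [9]. Then $q=9/20$ and $p_1=3/11$. By Theorem 4.3, the limiting fraction of targets lost is $40\%$ whenever $M/N\ge20/29\approx0.69$. This agrees with the plateau observed in [9] from $M\approx70$ with $N=100$.

Now let $x=1+v$ with $11/20\le v\le72/83$. In the second slot, mass $v$ is sensed at age zero, mass $1-v$ is sensed at age one, and mass $v-9/20$ rests. The mass found in that slot is $9v/20+9(1-v)/44$. This is at least the surplus $v-9/20$, because $v\le72/83$. No mass rests afterwards, so

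$$
\ell(1+v)=\frac25v+\frac8{11}(1-v)+\frac25\Big(v-\frac9{20}\Big)=\frac{301+40v}{550}.
$$

By periodicity, $\ell(10.6)=\ell(1.6)$ and $\ell(10.8)=\ell(1.8)$. Hence

$$
\frac{\ell(10.6)}{10.6}=\frac{325}{5830}<\frac{333}{5940}=\frac{\ell(10.8)}{10.8}.
$$

For all large $N$, the Myopic rule thus loses fewer targets on average with $\lfloor N/10.6\rfloor$ sensors than with $\lfloor N/10.8\rfloor$. The growth of the gap with $M$ suggested in [9, Section 4] is not monotone. The example also shows that $\mathsf ER/M$ can depend on $N/M$ however large this ratio is.

## 5. CONCLUDING REMARKS

For $N\ge2M$ and $4\phi\le1-\alpha$, every non-idling rule loses at least $M-O(1)$ targets in expectation, while the 1-limited Round Robin rule of [9] loses none. Theorem 3.1 applies even to a rule that ranks the unfound targets by their Whittle indices, if it always uses every sensor it can. In this regime, the advantage of the rule in [9] comes from its leaving sensors idle.

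Some condition on $N/M$ is needed, since $\mathsf ER=\phi M$ for $N=M$ identical targets. For $M<N<2M$ we have only the limit in Theorem 4.3. For heterogeneous targets, Theorem 3.1 uses the largest parameters, and we have not located the transition for a given mixture of target types.

## APPENDIX

### Proof of Lemma 3.3

**PROOF:** The definition of $\psi$ gives $\psi\asymp\sin\psi\asymp\theta$ and $\cos\psi\ge c$. Put $\gamma_k=\psi+k\theta$, which lies in $[\psi,\pi]$ for $0\le k\le K$. By (7),

$$
f_k(y,B)=\rho^k\left[\Big(B-\frac y2\Big)\frac{\sin\gamma_k}{\sin\psi}-\frac{\eta y}{2}\,\frac{\cos\gamma_k}{\cos\psi}\right]. \tag{A.1}
$$

Part (a) follows from $\sin\gamma_k\le\psi+k\theta$.

For (b), the coefficient of $B$ in (A.1) is nonnegative. At $(y,B)=(1,1)$, the bracket is at least $(1-\eta)/2$ if $\gamma_k\le\pi/2$. Otherwise it is at least $(\sin\gamma_k+\eta|\cos\gamma_k|)/2$. Both quantities are at least $\eta/2$.

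For (c), we have $0\le\pi-\gamma_K<\theta$. Thus $\sin\gamma_K\le\theta$ and $K\ge\pi/\theta-C$. Since $\rho>1/2$, the latter gives $\rho^K\le C\Gamma$.

For (d), we have $B-y/2\le-y/6$. The bracket in (A.1) is then at most $Cy$, and it can be positive only if $\gamma_k>\pi/2$ and $\sin\gamma_k<3\eta\tan\psi$. In that case $\pi-\gamma_k\le C\theta$, so again $\rho^k\le C\Gamma$. ■
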